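\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{alg}{Algorithm}[section]
\numberwithin{equation}{section}

\newcommand{\cT}{\mathcal T}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\val}{\operatorname{val}}
\newcommand{\slp}{\operatorname{sl}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title[Multilevel Preconditioners for Unresolved Coefficients]
{Uniform Multilevel Preconditioners for Reaction-Diffusion Problems with Unresolved Coefficients}
\author{Claude}
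\date{Autonomous unpublished manuscript}

\subjclass[2020]{65F08, 65N30, 65N55}
\keywords{Reaction-diffusion equations, BPX, multigrid, discontinuous coefficients, operator-dependent prolongation}

\begin{abstract}
We construct a preconditioner of BPX type for the linear finite element approximation of $-\nabla\cdot(\omega\nabla u)+\rho u=f$ in two and three dimensions. Its condition number is bounded by a constant that depends only on the quality of the coarsest mesh. The diffusion coefficient may jump arbitrarily between coarse elements, and the reaction coefficient may take any value in $[0,\infty]$ on each element of the \emph{finest} mesh. There are no logarithmic factors, exceptional eigenvalues or monotonicity assumptions, and the cost is linear apart from one coarse solve. The method damps the usual prolongation node by node. The bound extends to coupled systems with arbitrary positive semidefinite reaction matrices and nodal constraints. Under an extension hypothesis on each subdomain, it also covers diffusion interfaces that the coarse meshes do not resolve. The corresponding V-cycle is uniformly convergent for constant diffusion, and loses at most a factor $(\log|\log h|)^2$ in general.
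\end{abstract}

\maketitle

\section{Introduction}

This paper concerns multilevel preconditioning of the linear finite element equations for
\begin{equation}\label{eq:model}
-\nabla\cdot(\omega\nabla u)+\rho u=f\ \text{ in }\Omega,\qquad
u=0\ \text{ on }\Gamma_D,\qquad
\omega\,\partial_n u=g_N\ \text{ on }\Gamma_N,
\end{equation}
on a polygonal or polyhedral domain $\Omega\subset\R^d$, $d=2,3$. The coefficients $\omega>0$ and $\rho\ge0$ are discontinuous. We allow the value $\rho=\infty$, which imposes $u=0$. Large and irregular reaction coefficients occur in implicit time stepping for composite materials and in the subspace problems of auxiliary space Maxwell solvers \cite{HX}. They also occur in each Newton, active set or interior point step for a monotone semilinear equation or an obstacle problem. There $\rho$ is generated by the current iterate and has no relation to any coarse mesh.

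For the Laplacian, the BPX preconditioner \cite{BPX} and the multigrid V-cycle are optimal. When $\rho=0$ and $\omega$ jumps between coarse elements, they remain so if $\omega$ is quasi-monotone \cite{DSW}, but not in general \cite{Os}. Xu and Zhu \cite{XZ} proved that, after finitely many small eigenvalues are discarded, the condition number is $O(|\log h|^2)$ for any jumps. Substructuring methods admit any jumps at the price of logarithmic factors and subdomain solves \cite{MB}. Uniform bounds have been obtained with spectral coarse spaces \cite{GE}, and with coarse meshes that are sufficiently fine near cross points and narrow gaps \cite{SVZ}.

The work closest to ours is that of Kolev, Xu and Zhu \cite{KXZ}, who added the reaction term to the theory of \cite{XZ}; see also \cite{CNP,KW} for other methods in two dimensions. They assume that the coarsest mesh resolves both coefficients. Their argument calls for one interpolation operator that is stable in two weighted norms, and they construct it when $\omega$ and $\rho$ order the subdomains in the same way. The effective condition number is then $O(|\log h|^3)$ for BPX and $O(|\log h|^2)$ for the V-cycle. Otherwise their bounds contain the smaller of the two contrasts, and their experiments show a marked deterioration. Unresolved Dirichlet boundaries have been treated under geometric conditions in \cite{KY,HS}, and by truncated nodal bases in \cite{Ko}.

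Here we show that a local change of the prolongation removes the ordering assumption, the logarithms, the exceptional eigenvalues and the need to resolve $\rho$. The preconditioner is given by the recursion
\begin{equation}\label{eq:B}
B_k=T_kG_k^{-1}+T_kI_k\,B_{k-1}\,I_k^tT_k^t .
\end{equation}
The matrix $I_k$ is linear interpolation, $G_k$ is the diagonal scaling of BPX for the diffusion term, and $T_k$ is a damping factor with one small block per node. All the $T_k$ are computed by explicit formulas in one sweep from fine to coarse. We prove the following.
\begin{enumerate}
\item If $\omega$ is constant on the coarse elements, then $\kappa(BA)\le C$ for all values of $\omega$ and for every $\rho$ that is constant on the fine elements. The constant depends only on the shape regularity and quasi-uniformity of the coarsest mesh (Theorem~\ref{thm:scalar}).
\item The same holds for coupled systems with an arbitrary symmetric positive semidefinite reaction matrix and arbitrary linear constraints at each fine node (Theorem~\ref{thm:bpx}).
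\item If the subdomains of $\omega$ are resolved only by the finest mesh, the bound is multiplied by the largest extension constant of an individual subdomain. It does not depend on how the subdomains touch (Theorem~\ref{thm:scalar}).
\item The associated V-cycle converges uniformly for constant $\omega$ and every $\rho$. In the other cases its bound exceeds the additive one by at most a factor $(\log|\log h|)^2$ (Theorem~\ref{thm:mg}).
\end{enumerate}
The basic estimate is that $B^{-1}$ is spectrally equivalent to the sum of the reaction matrix and the inverse of the classical BPX operator for the diffusion term. The jumps of $\omega$ are then treated as a case of reaction. We cut the domain into pieces on which $\omega$ is constant, and regard continuity between the pieces as an infinite matrix-valued reaction term.

Several ingredients have a history. Operator-dependent prolongations go back to \cite{ABDP}, and the duplication of interface unknowns is the starting point of FETI \cite{FR}. On a tree, our recursion is the series-parallel rule for conductances, whose relation to capacity is studied in \cite{BP}, and its matrix version is the Riccati recursion of multiscale Kalman filtering \cite{CWB}. A finite element hierarchy is not a tree, because a midpoint has two parents. Our main task is to bound the resulting error independently of the number of levels. For matrices that are diagonally dominant, or spectrally equivalent to such matrices, graph algorithms handle arbitrary weights in nearly linear and sometimes linear time \cite{ST,KM,KLPSS}; see also \cite{NN}. They rely on sparsification or on recursively accelerated cycles. To our knowledge, the bounds above are new for a single pass through a standard mesh hierarchy.

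Section~\ref{sec:pre} describes the class of problems. Section~\ref{sec:prol} introduces the prolongation and proves an energy identity. Section~\ref{sec:ml} contains the stable decompositions and the main theorems. Section~\ref{sec:ex} gives examples, including one in which the classical and truncated methods both fail.

We write $a\lesssim b$ if $a\le Cb$, where $C$ depends only on the shape regularity and quasi-uniformity of the coarsest mesh, and $a\simeq b$ if $a\lesssim b\lesssim a$. In particular, $C$ is independent of the coefficients and of the numbers of levels, coarse elements and components.

\section{Notation and Preliminaries}\label{sec:pre}

Let $\cT_0$ be a conforming, shape regular and quasi-uniform simplicial mesh of $\Omega$ of size $h_0$. Regular refinement (in three dimensions, that of \cite{Bey}) gives meshes $\cT_1,\dots,\cT_L$, with $L\ge1$. Put $h_k=2^{-k}h_0$ and $h=h_L$. Elements are closed. We denote the vertices of $\cT_k$ by $\cN_k$, the hat functions by $\phi_{k,x}$, and the union of the element boundaries by $\Sigma_k$. For $k\le l$,
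\begin{equation}\label{eq:hats}
\phi_{k,y}=\sum_{x\in\cN_l}\phi_{k,y}(x)\,\phi_{l,x},
\qquad \sum_{y\in\cN_k}\phi_{k,y}=1 .
\end{equation}
If $x\in\tau\in\cT_k$ and $\phi_{k,y}(x)>0$, then $y$ is a vertex of $\tau$. We use the same letter for a quadratic form and its matrix.

In \eqref{eq:model}, let $\omega$ and $\rho$ be constant on each element of $\cT_L$, and let $\Gamma_D$ be a union of faces of $\cT_L$. For $x\in\cN_L$ put $\rho_x=\infty$ if $x\in\Gamma_D$, and $\rho_x=\int\rho\,\phi_{L,x}$ otherwise. The space $V_h$ consists of the continuous piecewise linear functions on $\cT_L$ that vanish at the nodes with $\rho_x=\infty$. We work with the energy
\begin{equation}\label{eq:scalar}
a_h(u,u)=\int_\Omega\omega|\nabla u|^2+\sum_{x\in\cN_L}\rho_x\,u(x)^2,\qquad u\in V_h,
\end{equation}
where $\infty\cdot0=0$, and assume that it is positive definite. Its operator is $A_h$. The last sum lies between $\int\rho u^2$ and $(d+2)\int\rho u^2$, so our condition number bounds also hold for the consistent mass matrix. From now on the numbers $\rho_x\in[0,\infty]$ are arbitrary.

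It is useful to regard \eqref{eq:scalar} as a member of a larger class.

\begin{definition}\label{def:problem}
A \emph{coupled problem} has finitely many components. Component $i$ lives on a union $D_i$ of elements of $\cT_0$ and has a coefficient $\omega_i>0$ that is constant on each of them. Let $V_k$ be the space of tuples $v=(v_i)$, with $v_i$ continuous on $D_i$ and piecewise linear on $\cT_k$. No boundary conditions are imposed. Put
\[
\|v\|_{0,\omega}^2=\sum_i\int_{D_i}\omega_iv_i^2,\qquad
|v|_{1,\omega}^2=\sum_i\int_{D_i}\omega_i|\nabla v_i|^2,\qquad
J(x)=\{i:x\in D_i\}.
\]
At each $x\in\cN_L$ we are given a subspace $Z_x\subset\R^{J(x)}$ and a positive semidefinite quadratic form $R_x$ on $Z_x$. The space and energy of the problem are
\[
V=\{u\in V_L: u(x)\in Z_x\ \text{for all }x\in\cN_L\},\qquad
a(u,u)=|u|_{1,\omega}^2+R(u),
\]
where $R(u)=\sum_xR_x(u(x))$. We assume that $a$ is positive definite on $V$, and denote its operator by $A$. The problem is in \emph{torn form} if every $D_i$ is a single coarse element.
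\end{definition}

If $\cT_0$ resolves $\omega$, then \eqref{eq:scalar} is a coupled problem with one component. Every coupled problem can be put in torn form without changing $V$ or $a$. One replaces each component by its restrictions to the coarse elements, and includes the equality of their nodal values in the definition of $Z_x$.

We shall use the lumped weights and norms
\[
\lambda_{k,i}(x)=\int_{D_i}\omega_i\phi_{k,x},\qquad
\|v\|_{(k)}^2=\sum_{x\in\cN_k}\sum_{i\in J(x)}\lambda_{k,i}(x)|v_i(x)|^2
\simeq\|v\|_{0,\omega}^2\quad(v\in V_k).
\]
In estimates that hold component by component, we suppress the index $i$ and the sum over it. For a sequence $\mathbf v=(v_0,\dots,v_L)$ with $v_k\in V_k$, and for $u\in V_L$, define
\[
\cE(\mathbf v)=|v_0|_{1,\omega}^2+\sum_{k=1}^Lh_k^{-2}\|v_k-v_{k-1}\|_{(k)}^2,
\qquad
\|u\|_*^2=\min_{v_L=u}\cE(\mathbf v).
\]
This is the seminorm of the classical BPX method for the diffusion term.

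\begin{lemma}\label{lem:classical}
Let $j\le k$, $v\in V_j$ and $w\in V_k$. Then
\begin{gather}
\sum_{x\in\cN_k\cap\Sigma_j}\int\omega\,\phi_{k,x}|\nabla v|^2\lesssim2^{j-k}|v|_{1,\omega}^2,\label{eq:skeleton}\\
\sum_{y\in\cN_j}\sum_{x\in\cN_k}|v(y)w(x)|\,\Big|\int\omega\nabla\phi_{j,y}\cdot\nabla\phi_{k,x}\Big|
\lesssim2^{(j-k)/2}\,\frac{\|v\|_{(j)}}{h_j}\,\frac{\|w\|_{(k)}}{h_k}.\label{eq:scs}
\end{gather}
Moreover $|u|_{1,\omega}\lesssim\|u\|_*$ for $u\in V_L$, and $|u|_{1,\omega}\simeq\|u\|_*$ in torn form.
\end{lemma}

\begin{proof}
The boundary of $\tau\in\cT_j$ contains $O(2^{(k-j)(d-1)})$ nodes of $\cN_k$, and $\omega$ and $\nabla v$ are constant on $\tau$. This gives \eqref{eq:skeleton}. The part of the integral in \eqref{eq:scs} over $\tau$ vanishes unless $x\in\partial\tau$, and is then $O(\omega|_\tau\,h_j^{-1}h_k^{d-1})$. The same count and the Cauchy--Schwarz inequality give \eqref{eq:scs}. Applying \eqref{eq:scs} to the increments $v_k-v_{k-1}$, we get $|v_L|_{1,\omega}^2\lesssim\cE(\mathbf v)$.

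For the converse we use the classical estimate on a regularly refined reference simplex \cite{BY}. If $Q_k$ is the $L^2$ projection onto the linear elements of level $k$, then
\[
|Q_0u|_{H^1}^2+\sum_{k\ge1}4^k\|(Q_k-Q_{k-1})u\|_{L^2}^2\le C\|u\|_{H^1}^2 .
\]
The left side is unchanged when a constant is added to $u$, so the norm on the right can be replaced by the seminorm. An affine change of variables on each $D_i$ finishes the proof.
\end{proof}

As in \cite{XZ}, $\kappa_m=\lambda_{\max}/\lambda_{m+1}$ denotes the $m$-th effective condition number, the eigenvalues being listed in increasing order. Thus $\kappa_0=\kappa$.

\section{Prolongation Operator}\label{sec:prol}

We define two versions of the method together. Fix $q\in\{0,1\}$. A \emph{datum} at $x\in\cN_k$ is a tuple $p_x=(p_{x,i})_{i\in J(x)}$ of polynomials on $\R^d$ of degree at most $q$. Let $X_k$ be the space of families $p=(p_x)_{x\in\cN_k}$. The value $\val p\in V_k$ and the slope $\slp p\in V_k^d$ are defined by
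\[
(\val p)(x)=p_x(x),\qquad(\slp p)(x)=\nabla p_x\qquad(x\in\cN_k).
\]
For $q=0$ we simply have $X_k=V_k$. This version suffices when the sets $D_i$ have disjoint interiors. The version $q=1$ attaches a local polynomial to each node, as in partition of unity methods \cite{MeB}, and is used when they overlap.

If $x\in\cN_k$ and $\phi_{k-1,y}(x)>0$, then $J(x)\subset J(y)$. A datum at $y$ therefore defines one at $x$ by dropping components, which we do tacitly. Set
\[
(I_kp)_x=\sum_{y\in\cN_{k-1}}\phi_{k-1,y}(x)\,p_y\qquad(p\in X_{k-1}).
\]
For $p\in X_k$ put $G_k(p)=\sum_xG_{k,x}(p_x)$, where
\[
G_{k,x}(p_x)=\sum_{i\in J(x)}\lambda_{k,i}(x)\big(h_k^{-2}|p_{x,i}(x)|^2+|\nabla p_{x,i}|^2\big).
\]
We now construct a reaction form $M_k(p)=\sum_xM_{k,x}(p_x)$ on every level.

\begin{alg}[Setup]\label{alg:setup}
For a datum $z$ at $x\in\cN_L$, let $M_{L,x}(z)=R_x(z(x))$ if $z(x)\in Z_x$, and $M_{L,x}(z)=\infty$ otherwise. For $k=L,\dots,1$:
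\begin{enumerate}
\item At each $x\in\cN_k$ define
\begin{equation}\label{eq:mu}
\mu_{k,x}(z)=\min_{z'}\big\{G_{k,x}(z'-z)+M_{k,x}(z')\big\},
\end{equation}
and let $T_{k,x}z$ be the minimizer.
\item At each $y\in\cN_{k-1}$ put
\begin{equation}\label{eq:M}
M_{k-1,y}=\sum_{x\in\cN_k}\phi_{k-1,y}(x)\,\mu_{k,x}.
\end{equation}
\end{enumerate}
The prolongation is $P_k=T_kI_k$, where $T_k$ is block diagonal with blocks $T_{k,x}$.
\end{alg}

In matrix terms, $T_{k,x}=(G_{k,x}+M_{k,x})^{-1}G_{k,x}$ and $\mu_{k,x}=G_{k,x}-G_{k,x}T_{k,x}$. On level $L$ the inverse is taken on the subspace where $M_{L,x}$ is finite. Choosing $z'=0$ in \eqref{eq:mu} gives
\begin{equation}\label{eq:muG}
0\le\mu_{k,x}\le G_{k,x},
\end{equation}
so $M_k$ is finite for $k<L$. When $q=0$ and the node carries one component, all these objects are numbers:
\begin{equation}\label{eq:s}
T_{k,x}=1-s_k(x),\qquad\mu_{k,x}=G_{k,x}s_k(x),\qquad
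s_k(x)=\frac{M_{k,x}}{G_{k,x}+M_{k,x}}\in[0,1].
\end{equation}

On the coarsest level we use the form
\[
C_0(p)=|\val p|_{1,\omega}^2+\|\slp p\|_{0,\omega}^2+M_0(p).
\]
Let $\mathbb X$ be the space of sequences $c=(c_0,\dots,c_L)$ with $c_k\in X_k$ and $M_L(c_L)<\infty$. For $c\in\mathbb X$ put
\begin{equation}\label{eq:states}
p_0=c_0,\qquad p_k=P_kp_{k-1}+c_k,\qquad Ec=\val p_L\in V,
\end{equation}
and
\[
\tn c^2=C_0(c_0)+\sum_{k=1}^L(G_k+M_k)(c_k).
\]
Every sequence $(p_k)$ with $\val p_L\in V$ arises from exactly one $c\in\mathbb X$. The analysis rests on the following identity.

\begin{lemma}\label{lem:identity}
Let $c$ and $(p_k)$ be related by \eqref{eq:states}, and let $u=Ec$. Then
\begin{equation}\label{eq:identity}
\tn c^2=|\val p_0|_{1,\omega}^2+\|\slp p_0\|_{0,\omega}^2
+\sum_{k=1}^LG_k(p_k-I_kp_{k-1})+R(u)+\sum_{k=1}^L\Var_k,
\end{equation}
where
\[
\Var_k=\sum_{x\in\cN_k}\sum_{y\in\cN_{k-1}}\phi_{k-1,y}(x)\,
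\mu_{k,x}\big(p_{k-1,y}-(I_kp_{k-1})_x\big)\ge0 .
\]
\end{lemma}

\begin{proof}
Expanding the function in \eqref{eq:mu} about its minimizer gives
\[
G_{k,x}(z'-z)+M_{k,x}(z')=(G_{k,x}+M_{k,x})(z'-T_{k,x}z)+\mu_{k,x}(z).
\]
Take $z'=p_{k,x}$ and $z=(I_kp_{k-1})_x$. Since $z$ is a convex combination of the data $p_{k-1,y}$, the variance formula for quadratic forms and \eqref{eq:M} give
\[
\sum_x\mu_{k,x}\big((I_kp_{k-1})_x\big)=M_{k-1}(p_{k-1})-\Var_k .
\]
Hence
\[
(G_k+M_k)(c_k)=G_k(p_k-I_kp_{k-1})+M_k(p_k)-M_{k-1}(p_{k-1})+\Var_k .
\]
Sum over $k$ and use $M_L(p_L)=R(u)$.
\end{proof}

\begin{lemma}\label{lem:upper}
For $c\in\mathbb X$ and $u=Ec$,
\begin{equation}\label{eq:upper}
a(u,u)\lesssim\|u\|_*^2+R(u)\lesssim\tn c^2 .
\end{equation}
The form $C_0$ is positive definite.
\end{lemma}

\begin{proof}
Put $v_k=\val p_k$. By Lemma~\ref{lem:classical}, it suffices for \eqref{eq:upper} to show that $\cE(\mathbf v)+R(u)\lesssim\tn c^2$. For $q=0$ this is immediate from \eqref{eq:identity}.

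For $q=1$, let $\gamma_k=\slp p_k$ and $\gamma_{-1}=0$. Put $e_0=\|\gamma_0\|_{0,\omega}$ and $e_k^2=G_k(p_k-I_kp_{k-1})$ for $k\ge1$. The slope of $I_kp_{k-1}$ is $\gamma_{k-1}$, so $\|\gamma_k-\gamma_{k-1}\|_{0,\omega}\lesssim e_k$. The value of $I_kp_{k-1}$ agrees with $v_{k-1}$ on $\cN_{k-1}$. At the midpoint $x$ of an edge $[y,y']$ it is
\[
v_{k-1}(x)+\tfrac14\big(\gamma_{k-1}(y)-\gamma_{k-1}(y')\big)\cdot(y'-y).
\]
The last term is $O(h_k^2|\nabla\gamma_{k-1}|)$ on every element containing $x$. By the inverse inequality,
\[
h_k^{-1}\|v_k-v_{k-1}\|_{(k)}\lesssim e_k+h_k|\gamma_{k-1}|_{1,\omega}\lesssim\sum_{j\le k}2^{j-k}e_j .
\]
Young's convolution inequality and \eqref{eq:identity} give the claim.

If $C_0(c_0)=0$, take $c=(c_0,0,\dots,0)$. Then $\cE(\mathbf v)=0$ and $a(u,u)=0$, so $\val c_0=u=0$. Since also $\slp c_0=0$, we have $c_0=0$.
\end{proof}

\section{Multilevel Preconditioners}\label{sec:ml}

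To reverse the second inequality in \eqref{eq:upper} we must control the variances. For $q=0$, \eqref{eq:muG} gives $\Var_k\lesssim|v_{k-1}|_{1,\omega}^2$, and summing this loses a factor $L$. We first remove that loss and then draw the consequences for the preconditioners.

\subsection{Stable Decomposition}

Throughout this subsection we fix $u\in V$ and a sequence $\mathbf v$ with $v_L=u$. Write $\cE=\cE(\mathbf v)$, $w_0=v_0$ and $w_j=v_j-v_{j-1}$. By the inverse inequality, $\sum_j|w_j|_{1,\omega}^2\lesssim\cE$. For $y\in\cN_k$ define, component by component,
\[
\Gamma_k(y)=\sum_{j\le k:\ y\notin\Sigma_j}\nabla w_j(y),\qquad
\ell_{k,y}(x)=v_k(y)+\Gamma_k(y)\cdot(x-y).
\]
Note that $\Gamma_k(y)=0$ for $y\in\Sigma_0$. We measure the distance of $v_k$ from the affine functions $\ell_{k,y}$ by
\[
K_k=\sum_{y\in\cN_k}\int\omega\,\phi_{k,y}\,|\nabla v_k-\Gamma_k(y)|^2 .
\]
Unlike the gradients themselves, these errors are summable over the levels. This is a finite element counterpart of Dorronsoro's theorem \cite{Do}.

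\begin{lemma}\label{lem:affine}
We have $\sum_{k=0}^LK_k\lesssim\cE$. For $k\le l$,
\begin{align}
\sum_{y\in\cN_k}\sum_{x\in\cN_l}\phi_{k,y}(x)\lambda_l(x)\,|v_k(x)-\ell_{k,y}(x)|^2&\lesssim h_k^2K_k,\label{eq:aff1}\\
\sum_{y\in\cN_k}\sum_{x\in\cN_l}\phi_{k,y}(x)\lambda_l(x)\,|\Gamma_l(x)-\Gamma_k(y)|^2&\le3\big(K_k+K_l+|v_l-v_k|_{1,\omega}^2\big).\label{eq:aff2}
\end{align}
\end{lemma}

\begin{proof}
If $y\notin\Sigma_j$ and $j\le k$, the support of $\phi_{k,y}$ lies in one element of $\cT_j$. On that support, therefore,
\[
\nabla v_k-\Gamma_k(y)=\sum_{j\le k:\ y\in\Sigma_j}\nabla w_j .
\]
The triangle inequality and \eqref{eq:skeleton} give $K_k^{1/2}\lesssim\sum_{j\le k}2^{(j-k)/2}|w_j|_{1,\omega}$. The first assertion follows by Young's inequality.

For the other two, write $\lambda_l(x)=\sum_{\tau\in\cT_k}\int_\tau\omega\phi_{l,x}$. A term contributes only if $x\in\tau$ and $\phi_{k,y}(x)>0$, and then $y\in\tau$. On $\tau$ we have
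\begin{align*}
v_k(x)-\ell_{k,y}(x)&=(\nabla v_k-\Gamma_k(y))\cdot(x-y),\\
\Gamma_l(x)-\Gamma_k(y)&=(\Gamma_l(x)-\nabla v_l)+\nabla(v_l-v_k)+(\nabla v_k-\Gamma_k(y)).
\end{align*}
Square these identities, integrate against $\omega\,\phi_{k,y}(x)\phi_{l,x}$, and sum using \eqref{eq:hats}.
\end{proof}

\begin{lemma}\label{lem:q1}
If $q=1$, there is $c\in\mathbb X$ with $Ec=u$ and $\tn c^2\lesssim\cE+R(u)$.
\end{lemma}

\begin{proof}
Take $p_{k,y}=\ell_{k,y}$. Then $\val p_k=v_k$ and $\slp p_0=0$. By \eqref{eq:muG} and the variance formula for $G_{k,x}$,
\[
G_k(p_k-I_kp_{k-1})+\Var_k
\le\sum_{x,y}\phi_{k-1,y}(x)\,G_{k,x}(\ell_{k,x}-\ell_{k-1,y}).
\]
At $x$ the difference $\ell_{k,x}-\ell_{k-1,y}$ has the value $w_k(x)+v_{k-1}(x)-\ell_{k-1,y}(x)$. Its slope is $\Gamma_k(x)-\Gamma_{k-1}(y)$. By \eqref{eq:aff1} and \eqref{eq:aff2}, the right side above is
$\lesssim h_k^{-2}\|w_k\|_{(k)}^2+K_{k-1}+K_k$.
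Sum over $k$ and use \eqref{eq:identity}.
\end{proof}

If the $D_i$ have disjoint interiors, the slopes can be omitted. The reason is a dichotomy. Near a given node, either the damping factors decay on average as the mesh is refined, or they stay large on a fixed fraction of the patch. In the first case the variances form a geometric series. In the second, the gradient is controlled by the values that are being damped.

\begin{lemma}\label{lem:q0}
Let $q=0$, and let the $D_i$ have disjoint interiors. Then the sequence $c$ determined by $p_k=v_k$ satisfies $Ec=u$ and $\tn c^2\lesssim\cE+R(u)$.
\end{lemma}

\begin{proof}
Here \eqref{eq:identity} reads
\begin{equation}\label{eq:id0}
\tn c^2=\cE+R(u)+\sum_{k=1}^L\Var_k .
\end{equation}
Each node of $\cN_k^\circ=\cN_k\setminus\Sigma_0$ carries one component, so \eqref{eq:s} applies there. If $y\in\cN_k^\circ$ and $\phi_{k,y}(x)>0$, then $x$ is interior to the same coarse element as $y$. Define
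\[
\Phi_k=\sum_{y\in\cN_k^\circ}\lambda_k(y)s_k(y)|\Gamma_k(y)|^2,\qquad
H_k=h_k^{-2}\sum_{x\in\cN_k^\circ}\lambda_k(x)s_k(x)^2v_{k-1}(x)^2 .
\]
On $\cN_k^\circ$ we have $s_kv_{k-1}=c_k-w_k$. Since $\cE\le\tn c^2$, it follows that
\begin{equation}\label{eq:H}
\sum_{k=1}^LH_k\le4\tn c^2 .
\end{equation}

\emph{Step 1: the recursion for $s_k$.}
For $y\in\cN_k^\circ$ and $l\ge k$, the numbers
\[
\pi_y(x)=\phi_{k,y}(x)\lambda_l(x)/\lambda_k(y),\qquad x\in\cN_l^\circ,
\]
form a probability distribution. Let $(\Av_{k,l}f)(y)=\sum_x\pi_y(x)f(x)$. By \eqref{eq:hats}, $\Av_{k,j}\Av_{j,l}=\Av_{k,l}$ for $k\le j\le l$. Since $G_{k,y}=h_k^{-2}\lambda_k(y)$, equation \eqref{eq:M} becomes $M_{k,y}=4G_{k,y}(\Av_{k,k+1}s_{k+1})(y)$. Thus, for $k<L$,
\begin{equation}\label{eq:F}
s_k=F(\Av_{k,k+1}s_{k+1}),\qquad F(t)=\frac{4t}{1+4t}.
\end{equation}
In particular $s_k\le4/5$, and so
\begin{equation}\label{eq:M5}
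M_{k,y}\le5\,G_{k,y}\,s_k(y)\qquad(k<L).
\end{equation}

Let $\bar s_k=\min\{s_k,3/4\}$. We have $F(t)\ge\min\{t,3/4\}$, so \eqref{eq:F} and concavity give $\bar s_k\ge\Av_{k,k+1}\bar s_{k+1}$. Also $\bar s_l\ge\frac34s_l$. For $l>k$ and $z=(\Av_{k,l}s_l)(y)$, we conclude that
\[
s_k(y)\ge F\big((\Av_{k,l}\bar s_l)(y)\big)\ge F(3z/4)=\frac{3z}{1+3z}.
\]
Consequently
\begin{equation}\label{eq:dich}
(\Av_{k,l}s_l)(y)\le\tfrac12s_k(y)\qquad\text{or}\qquad(\Av_{k,l}s_l)(y)>\tfrac16 .
\end{equation}
These constants do not depend on $l-k$.

\emph{Step 2: reduction to $\Phi_k$.}
In $\Var_{k+1}$, write
\[
v_k(x)-v_k(y)=\Gamma_k(y)\cdot(x-y)+\big(v_k(x)-\ell_{k,y}(x)\big).
\]
The first term vanishes in all components if $y\in\Sigma_0$. For $y\in\cN_k^\circ$ we estimate it by \eqref{eq:M} and \eqref{eq:M5}. For the second term we use \eqref{eq:muG} and \eqref{eq:aff1}. The result is
\begin{equation}\label{eq:VarPhi}
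\Var_{k+1}\lesssim\Phi_k+K_k .
\end{equation}

\emph{Step 3: the second alternative.}
Let $n\ge1$ be an integer to be chosen, and let $l=k+n\le L$. Constants that depend on $n$ are denoted by $C_n$; all others are independent of $n$. Let $\mathcal S_k$ be the set of $y\in\cN_k^\circ$ with $(\Av_{k,l}s_l)(y)>1/6$, and put
\[
\Psi_k=\sum_{y\in\mathcal S_k}\lambda_k(y)|\Gamma_k(y)|^2 .
\]
Take $y\in\mathcal S_k$ with $\Gamma_k(y)\ne0$. Since $s_l\le1$, the set $\{s_l\ge1/12\}$ has $\pi_y$-measure at least $1/12$. The coefficient $\omega$ is constant on the support of $\phi_{k,y}$, so $\pi_y(x)\lesssim2^{-nd}$. The set $\{|\ell_{k,y}|<\varepsilon h_k|\Gamma_k(y)|\}$ is a slab of width $2\varepsilon h_k$. It contains $O((\varepsilon+2^{-n})2^{nd})$ of the nodes of $\cN_l$ in that support.

Fix $\varepsilon>0$ and $n_0$, depending only on the mesh constants, so that the slab has $\pi_y$-measure at most $1/24$ whenever $n\ge n_0$. Then $s_l|\ell_{k,y}|\ge\varepsilon h_k|\Gamma_k(y)|/12$ on a set of measure at least $1/24$, and hence
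\[
h_k^2|\Gamma_k(y)|^2\lesssim\sum_x\pi_y(x)\,s_l(x)^2\,\ell_{k,y}(x)^2 .
\]
Multiply by $h_k^{-2}\lambda_k(y)$, sum over $y\in\mathcal S_k$, and insert
\[
\ell_{k,y}=v_{l-1}+(v_k-v_{l-1})+(\ell_{k,y}-v_k).
\]
Using \eqref{eq:aff1} and $h_k^{-2}=4^{-n}h_l^{-2}$, we obtain
\[
\Psi_k\lesssim4^{-n}H_l+h_k^{-2}\|v_{l-1}-v_k\|_{0,\omega}^2+K_k .
\]
By \eqref{eq:H} and Lemma~\ref{lem:affine},
\begin{equation}\label{eq:Psi}
\sum_{k\le L-n}\Psi_k\le C4^{-n}\tn c^2+C_n\cE .
\end{equation}

\emph{Step 4: summation over the levels.}
Insert $1=\sum_{y\in\cN_k}\phi_{k,y}(x)$ in the definition of $\Phi_l$, and use
\[
|\Gamma_l(x)|^2\le\tfrac32|\Gamma_k(y)|^2+3|\Gamma_l(x)-\Gamma_k(y)|^2 .
\]
Since $\Gamma_k$ vanishes on $\Sigma_0$, \eqref{eq:aff2} and \eqref{eq:dich} give
\begin{align*}
\Phi_l&\le\frac32\sum_{y\in\cN_k^\circ}\lambda_k(y)\,(\Av_{k,l}s_l)(y)\,|\Gamma_k(y)|^2
+9\big(K_k+K_l+|v_l-v_k|_{1,\omega}^2\big)\\
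&\le\frac34\Phi_k+\frac32\Psi_k+9\big(K_k+K_l+|v_l-v_k|_{1,\omega}^2\big).
\end{align*}
For the levels $k<n$ we use $\Phi_k\le2K_k+2|v_k|_{1,\omega}^2\le C_n\cE$. Sum over all levels, absorb the term with the factor $3/4$, and apply \eqref{eq:Psi}. This yields
\[
\sum_{k=0}^L\Phi_k\le C4^{-n}\tn c^2+C_n\cE .
\]
Together with \eqref{eq:id0} and \eqref{eq:VarPhi}, it gives
$\tn c^2\le C4^{-n}\tn c^2+C_n\cE+R(u)$.
Choose $n\ge n_0$ with $C4^{-n}\le1/2$.
\end{proof}

\begin{remark}
Combining the lemma with \eqref{eq:H} gives $\sum_kH_k\lesssim\cE+R(u)$, a discrete Hardy inequality whose weight is generated by the reaction term. Related capacitary Hardy inequalities on arbitrary open sets are proved in \cite{CXYYZ}. We do not use them.
\end{remark}

\subsection{BPX Preconditioning}

Put $B_0=C_0^{-1}$, define $B_1,\dots,B_L$ by \eqref{eq:B}, and let $B=\val\circ B_L\circ\val^t$. If $\mathbb C$ is the block diagonal matrix of $\tn\cdot^2$ on $\mathbb X$, then unrolling the recursion gives $B=E\,\mathbb C^{-1}E^t$. Since $E$ maps onto $V$, the standard identity for additive methods \cite{XZi} gives
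\begin{equation}\label{eq:Binv}
(B^{-1}u,u)=\min_{Ec=u}\tn c^2,\qquad u\in V .
\end{equation}

Let $N=\#\cN_L$ and $r=\max_x\#J(x)$. Each node has a bounded number of children, and $\sum_k\#\cN_k\lesssim N$. So Algorithm~\ref{alg:setup} takes $O(r^3N)$ arithmetic operations. An application of $B$ takes $O(r^2N)$ operations and one solve with $C_0$, which has $O(r\,\#\cN_0)$ unknowns.

\begin{theorem}\label{thm:bpx}
Consider any coupled problem. Let $q=1$, or let $q=0$ and assume that the $D_i$ have disjoint interiors.
\begin{enumerate}
\item For all $u\in V$,
\begin{equation}\label{eq:main}
(B^{-1}u,u)\simeq\|u\|_*^2+R(u).
\end{equation}
\item If the problem is written in torn form, then $\kappa(BA)\lesssim1$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:Binv}, one inequality in \eqref{eq:main} is Lemma~\ref{lem:upper}. The other is Lemma~\ref{lem:q1} or Lemma~\ref{lem:q0}, applied to a sequence with $\cE(\mathbf v)=\|u\|_*^2$. In torn form the right side of \eqref{eq:main} is equivalent to $a(u,u)$ by Lemma~\ref{lem:classical}.
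\end{proof}

We return to the scalar problem \eqref{eq:scalar}. If $\cT_0$ resolves $\omega$, its torn form has components with disjoint interiors, and $r\lesssim1$.

For unresolved interfaces, let $\Omega_1,\Omega_2,\dots$ be finitely many unions of \emph{fine} elements that cover $\overline\Omega$, possibly with overlap. Suppose that
\begin{equation}\label{eq:unres}
\omega=\sum_i\omega_i\mathbf 1_{\Omega_i},\qquad\omega_i>0\ \text{constant}.
\end{equation}
Let $D_i$ be the union of the coarse elements that contain an element of $\Omega_i$. Let $C_E\ge1$ be such that, for each $i$, every finite element function $v$ on $\Omega_i$ has a finite element extension $\tilde v$ to $D_i$ with
\begin{equation}\label{eq:ext}
\int_{D_i}|\nabla\tilde v|^2\le C_E\int_{\Omega_i}|\nabla v|^2 .
\end{equation}
We form a coupled problem with the components $(D_i,\omega_i)$. A vector belongs to $Z_x$ if its entries with $x\in\Omega_i$ have a common value $t$, with $t=0$ when $\rho_x=\infty$. The other entries are free, and $R_x=\rho_xt^2$. Let $\Lambda:V\to V_h$ assign these common values to the nodes.

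\begin{theorem}\label{thm:scalar}
The following bounds hold for \eqref{eq:scalar}, for every choice of the $\rho_x\in[0,\infty]$.
\begin{enumerate}
\item Let $\omega$ be constant on each coarse element. The method with $q=0$ in torn form satisfies
\[
\kappa(BA_h)\lesssim1 .
\]
\item Let $\omega$ be given by \eqref{eq:unres}. The method with $q=1$, applied to the torn form of the coupled problem above, satisfies
\[
\kappa(\Lambda B\Lambda^tA_h)\lesssim C_E .
\]
\item Let $\omega$ be constant on each coarse element, and use one component and $q=0$, so that $T_k$ is diagonal. If $K\ge1$ and $\|u\|_*^2\le K|u|_{1,\omega}^2$ on a subspace of $V_h$ of codimension at most $m$, then
\[
\kappa_m(BA_h)\lesssim K .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (1) is a case of Theorem~\ref{thm:bpx}. Part (3) follows from \eqref{eq:main}, Lemma~\ref{lem:classical} and the min-max principle.

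For (2) we use the fictitious space argument of \cite{Ne}. If $U\in V$, then $U_i=\Lambda U$ on $\Omega_i$, so $a_h(\Lambda U,\Lambda U)\le a(U,U)$. If $a(U,U)=0$, then $U_i$ vanishes on $\Omega_i$ and is constant on each coarse element of $D_i$, whence $U=0$. So $a$ is positive definite. By \eqref{eq:ext}, each $u\in V_h$ has a preimage $U$ with $a(U,U)\le C_Ea_h(u,u)$. By Theorem~\ref{thm:bpx},
\[
\big((\Lambda B\Lambda^t)^{-1}u,u\big)=\min_{\Lambda U=u}(B^{-1}U,U)\simeq\min_{\Lambda U=u}a(U,U),
\]
and the last quantity lies between $a_h(u,u)$ and $C_Ea_h(u,u)$.
\end{proof}

\begin{remark}\label{rk:K}
Part (3) says that the diagonally damped method inherits every stable decomposition known for pure diffusion. For constant $\omega$ on a Lipschitz domain one can take $m=0$ and $K$ independent of $h$ \cite{BY}. In the setting of \cite{XZ,KXZ}, with arbitrary jumps, one can take $K=O(|\log h|^2)$ and $m$ equal to the number of floating subdomains. No relation between $\omega$ and $\rho$ is needed.
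\end{remark}

\begin{remark}
Suppose that the interior of each $\Omega_i$ is a uniform domain, for example a Lipschitz domain. Then $C_E$ depends only on the uniformity constants and the mesh constants. To see this, subtract the mean of $v$ and use the extension theorem of Jones \cite{Jo} with the Poincar\'e inequality. Then apply the Scott--Zhang type operator of \cite[Section~3]{KXZ}, choosing the averaging element inside $\Omega_i$ at every node of $\Omega_i$.
\end{remark}

\subsection{Multigrid V-cycle}

Let $E_k$ be the restriction of $E$ to level $k$, and let $A_k=E_k^tAE_k$. These are the Galerkin matrices of the prolongations $P_k$. The image under $E_k$ of a datum at $x$ is supported in the support of $\phi_{k,x}$. Hence $A_k$ has a bounded number of nonzero nodal blocks in each row.

Since $A_k$ may be singular, we enlarge the pivots. For $k\ge1$, let $S_k$ be one nodal block Gauss--Seidel sweep for $A_k$, in any order, with pivots $(A_k)_{xx}+G_{k,x}+M_{k,x}$. Put $S_0=(A_0+C_0)^{-1}$.

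\begin{alg}[V-cycle]\label{alg:mg}
Given a residual $f$ on level $k$, define $B_k^Vf$ as follows.
\begin{enumerate}
\item Compute $z_1=S_kf$.
\item If $k=0$, put $z_2=z_1$. Otherwise put $z_2=z_1+P_kB_{k-1}^VP_k^t(f-A_kz_1)$.
\item Return $B_k^Vf=z_2+S_k^t(f-A_kz_2)$.
\end{enumerate}
The preconditioner is $B^V=\val\circ B_L^V\circ\val^t$.
\end{alg}

\begin{theorem}\label{thm:mg}
For all $u\in V$,
\[
a(u,u)\le\big((B^V)^{-1}u,u\big)\lesssim\eta^2\,(B^{-1}u,u),
\]
where $\eta=1$ if there is one component and $q=0$, and $\eta=\log(L+1)$ in general. In particular:
\begin{enumerate}
\item Theorem~\ref{thm:scalar}(3) holds for $B^V$. For constant $\omega$ on a Lipschitz domain, $\|I-B^VA_h\|_{A_h}\le\delta<1$, with $\delta$ independent of $h$ and of the $\rho_x\in[0,\infty]$.
\item The bounds of Theorem~\ref{thm:bpx}(2) and Theorem~\ref{thm:scalar}(1),(2) hold for $B^V$ with the additional factor $\log^2(L+1)$.
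\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathbb A=E^tAE$. Partition $\mathbb X$ into one block for each node of each level $k\ge1$ and one block for level $0$, in the order in which presmoothing visits them. Write $\mathbb A=\mathbb L+\mathbb D+\mathbb L^t$, with $\mathbb D$ block diagonal and $\mathbb L$ strictly block lower triangular. As in \cite{Gr}, the V-cycle is a symmetric Gauss--Seidel step for $\mathbb A$. With $\mathbb W=\mathbb C+\mathbb D+\mathbb L$, this means
\[
B^V=E\,\mathbb W^{-t}(2\mathbb C+\mathbb D)\,\mathbb W^{-1}E^t .
\]
The operator $I-B^VA$ is the product of $I-E\mathbb W^{-1}E^tA$ and its $A$-adjoint, which proves the first inequality. By Lemma~\ref{lem:upper}, $\mathbb A\lesssim\mathbb C$, and hence $\mathbb D\lesssim\mathbb C$. Since $B=E\mathbb C^{-1}E^t$, the second inequality follows once we show that
\begin{equation}\label{eq:tri}
\|\mathbb C^{-1/2}\mathbb L\,\mathbb C^{-1/2}\|\lesssim\eta .
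\end{equation}

Every block submatrix of $\mathbb C^{-1/2}\mathbb A\mathbb C^{-1/2}$ has norm $\lesssim1$. By sparsity, the couplings within the levels contribute $O(1)$ to \eqref{eq:tri}. For the couplings between levels we use the halving argument of \cite{GO}. Divide the levels into two consecutive halves. The triangular part is the sum of one rectangular submatrix and a direct sum of two triangular parts of half the size. After $\lceil\log_2(L+1)\rceil$ repetitions we obtain \eqref{eq:tri} with $\eta=\log(L+1)$.

Now assume that there is one component and $q=0$. The couplings with level $0$ form a single submatrix and contribute $O(1)$. Let $|\mathbb A|$ be the matrix of absolute values of the entries of $\mathbb A$. It suffices to show that $c^t|\mathbb A|c\lesssim\tn c^2$ for all $c\ge0$ with $c_0=0$.

Let $v_k=p_k$ be given by \eqref{eq:states}. By \eqref{eq:s},
\[
Ec=\sum_{k=1}^L(c_k-s_kv_{k-1}),
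\]
where the products are taken at the nodes of $\cN_k$. The nodal values of $Ec$ and of $s_kv_{k-1}$ are linear combinations of the entries of $c$ with nonnegative coefficients. With $b_k=c_k+s_kv_{k-1}$, we therefore have
\[
c^t|\mathbb A|c\le R(Ec)+\sum_{j,k=1}^L\sum_{y,x}b_j(y)b_k(x)\Big|\int\omega\nabla\phi_{j,y}\cdot\nabla\phi_{k,x}\Big| .
\]
By \eqref{eq:scs}, the sum is $\lesssim\sum_kh_k^{-2}\|b_k\|_{(k)}^2$. Since $b_k=2c_k-(v_k-v_{k-1})$, identity \eqref{eq:identity} bounds the right side by a multiple of $\tn c^2$. This proves \eqref{eq:tri} with $\eta=1$. The two consequences follow from the additive estimates and Remark~\ref{rk:K}.
\end{proof}

We do not know whether the factor $\log^2(L+1)$ can be removed for the V-cycle with several components.

\section{Examples}\label{sec:ex}

The examples in this section are analytical; we report no computations.

\subsection{The case of a single node}
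Take $\omega=1$, one component and $q=0$. Suppose that $\rho_x=\infty$ at one vertex $x\in\cN_0$ and that all other reaction weights vanish. Then Algorithm~\ref{alg:setup} gives $M_{k,x}^{-1}=\sum_{j>k}G_{j,x}^{-1}$. Thus, for $k<L$, we have $M_{k,x}\simeq(L-k)^{-1}$ if $d=2$ and $M_{k,x}\simeq h$ if $d=3$. These are the orders of the capacity of a ball of radius $h$ inside a ball of radius $h_k$. On the coarse levels the constraint is replaced by a penalty of the size of the energy needed to enforce it.

\subsection{The case of many small inclusions}
Some modification of the classical methods is necessary when $\rho$ is unresolved, even for $\omega=1$, and truncation is not enough. Let $\Omega$ be the unit cube in $\R^3$, let $\Gamma_D=\partial\Omega$, and let $\cT_0$ be its Kuhn triangulation into six tetrahedra. Take $L=5k$ and put $H=h_k\simeq h^{1/5}$. In each element of $\cT_k$ choose an element of $\cT_{3k}$ containing the barycenter. Let $\rho=\infty$ on these inclusions and $\rho=0$ elsewhere.

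For each interior node $x\in\cN_j$, define the truncated function $\tilde\phi_{j,x}\in V_h$ by setting the values of $\phi_{j,x}$ to zero at the fine nodes of the inclusions \cite{Ko}.

\begin{proposition}
Consider any family of nonzero truncated functions that contains the basis of the finest level. Let $\tilde B$ be the additive or the symmetric multiplicative preconditioner with exact solves on their one-dimensional spans. For each fixed $m$ there is $c_m>0$ such that, for all large $k$,
\[
\kappa_m(\tilde BA_h)\ge c_m\,h^{-2/5}/|\log h| .
\]
\end{proposition}

The classical hat functions that vanish on the inclusions form one such family. By Theorems~\ref{thm:scalar} and~\ref{thm:mg}, the damped BPX and V-cycle methods with one component have bounded condition numbers on this problem.

\begin{proof}
We first show that
\begin{equation}\label{eq:trunc}
\|\tilde\phi_{j,x}\|_{L^2}^2\lesssim H^2\,a_h(\tilde\phi_{j,x},\tilde\phi_{j,x}).
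\end{equation}
For $j\ge k$ this is the Friedrichs inequality. For $j<k$, the function $\phi_{j,x}$ is bounded below by a positive constant near $\gtrsim(h_j/H)^3$ inclusions. Each has surface area $\simeq H^6$, and $\tilde\phi_{j,x}$ rises from zero across one layer of fine elements around it. This costs energy $\gtrsim H^6/h\simeq H$ per inclusion. The total is $\gtrsim h_j^3H^{-2}$, which proves \eqref{eq:trunc}. At most $O(L)$ functions of the family overlap at any point. So in the additive case
\begin{equation}\label{eq:lower}
\|u\|_{L^2}^2\lesssim LH^2\,(\tilde B^{-1}u,u),\qquad u\in V_h .
\end{equation}

The same holds in the multiplicative case. Let $\mathbb L+\mathbb D+\mathbb L^t\ge0$ now be the Gram matrix of the family in the energy inner product, and put $\mathbb W=\mathbb D+\mathbb L$. Then $c^t\mathbb Wc\ge\frac12c^t\mathbb Dc$, whence $\mathbb W^{-t}\mathbb D\mathbb W^{-1}\le4\mathbb D^{-1}$. Thus the multiplicative preconditioner is at most four times the additive one.

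Let $\chi\in V_{3k}$ vanish at the vertices of the inclusions and equal one at the other nodes. Then $|\chi|_{H^1}^2\lesssim H^{-3}H^3=1$, and $\chi\ne1$ only on a set of volume $O(H^6)$. Let $f$ range over a fixed subspace of $C_c^\infty(\Omega)$ of dimension $m+1$, and let $u\in V_h$ be the nodal interpolant of $\chi f$. For large $k$ we have $\|u\|_{L^2}\ge\frac12\|f\|_{L^2}$ and $a_h(u,u)\le C_m\|f\|_{L^2}^2$. By \eqref{eq:lower} and the min-max principle, $\lambda_{m+1}(\tilde BA_h)\lesssim C_mLH^2$. Since the subspace solves are exact, $\lambda_{\max}(\tilde BA_h)\ge1$.
\end{proof}

\subsection{The case of coupled problems}
Theorem~\ref{thm:bpx} gives uniformly bounded condition numbers for the following problems, with the zero-order terms lumped at the nodes.
\begin{enumerate}
\item Imperfect contact between resolved subdomains. Here $R_x=\sum_{i<j}\sigma_{ij}(x)(u_i-u_j)^2$, and the contact conductances $\sigma_{ij}(x)\in[0,\infty]$ may vary arbitrarily from node to node. This includes partially cracked interfaces.
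\item Multiple continuum models, in which several diffusion equations on $\Omega$, each with its own resolved jumps, exchange mass at arbitrary symmetric nonnegative rates.
\item The vector problem $-\nabla\cdot(\alpha\nabla\mathbf u)+\beta\mathbf u$, with resolved jumps in $\alpha$, an arbitrary symmetric positive semidefinite tensor $\beta$, and tangential or normal constraints at any set of nodes.
\end{enumerate}
The last item contains the vector subspace problem of \cite{HX} that motivated \cite{KXZ}. Our estimate concerns that subproblem only, and not the auxiliary space splitting in which it is used.

\begin{thebibliography}{99}

\bibitem{ABDP} R.~E. Alcouffe, A.~Brandt, J.~E. Dendy and J.~W. Painter, The multi-grid method for the diffusion equation with strongly discontinuous coefficients, \emph{SIAM J. Sci. Statist. Comput.} 2 (1981), 430--454.

\bibitem{BP} I.~Benjamini and Y.~Peres, Random walks on a tree and capacity in the interval, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 28 (1992), 557--592.

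\bibitem{Bey} J.~Bey, Tetrahedral grid refinement, \emph{Computing} 55 (1995), 355--378.

\bibitem{BY} F.~Bornemann and H.~Yserentant, A basic norm equivalence for the theory of multilevel methods, \emph{Numer. Math.} 64 (1993), 455--476.

\bibitem{BPX} J.~H. Bramble, J.~E. Pasciak and J.~Xu, Parallel multilevel preconditioners, \emph{Math. Comp.} 55 (1990), 1--22.

\bibitem{CXYYZ} Y.~Chen, J.~Xiao, D.~Yang, W.~Yuan and Y.~Zhang, Capacitary trapping and Brownian escape: a sharp Hardy principle for absorbing media, arXiv:2608.26663, 2026.

\bibitem{CNP} S.~Cho, S.~V. Nepomnyaschikh and E.-J. Park, Domain decomposition preconditioning for elliptic problems with jumps in coefficients, RICAM report, Linz, 2005.

\bibitem{CWB} K.~C. Chou, A.~S. Willsky and A.~Benveniste, Multiscale recursive estimation, data fusion, and regularization, \emph{IEEE Trans. Automat. Control} 39 (1994), 464--478.

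\bibitem{Do} J.~R. Dorronsoro, A characterization of potential spaces, \emph{Proc. Amer. Math. Soc.} 95 (1985), 21--31.

\bibitem{DSW} M.~Dryja, M.~V. Sarkis and O.~B. Widlund, Multilevel Schwarz methods for elliptic problems with discontinuous coefficients in three dimensions, \emph{Numer. Math.} 72 (1996), 313--348.

\bibitem{FR} C.~Farhat and F.-X. Roux, A method of finite element tearing and interconnecting and its parallel solution algorithm, \emph{Internat. J. Numer. Methods Engrg.} 32 (1991), 1205--1227.

\bibitem{GE} J.~Galvis and Y.~Efendiev, Domain decomposition preconditioners for multiscale flows in high-contrast media, \emph{Multiscale Model. Simul.} 8 (2010), 1461--1483.

\bibitem{Gr} M.~Griebel, Multilevel algorithms considered as iterative methods on semidefinite systems, \emph{SIAM J. Sci. Comput.} 15 (1994), 547--565.

\bibitem{GO} M.~Griebel and P.~Oswald, On the abstract theory of additive and multiplicative Schwarz algorithms, \emph{Numer. Math.} 70 (1995), 163--180.

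\bibitem{HS} W.~Hackbusch and S.~A. Sauter, Composite finite elements for the approximation of PDEs on domains with complicated micro-structures, \emph{Numer. Math.} 75 (1997), 447--472.

\bibitem{HX} R.~Hiptmair and J.~Xu, Nodal auxiliary space preconditioning in $H(\mathrm{curl})$ and $H(\mathrm{div})$ spaces, \emph{SIAM J. Numer. Anal.} 45 (2007), 2483--2509.

\bibitem{Jo} P.~W. Jones, Quasiconformal mappings and extendability of functions in Sobolev spaces, \emph{Acta Math.} 147 (1981), 71--88.

\bibitem{KXZ} T.~V. Kolev, J.~Xu and Y.~Zhu, Multilevel preconditioners for reaction-diffusion problems with discontinuous coefficients, arXiv:1411.7092, 2014.

\bibitem{Ko} R.~Kornhuber, Monotone multigrid methods for elliptic variational inequalities I, \emph{Numer. Math.} 69 (1994), 167--184.

\bibitem{KY} R.~Kornhuber and H.~Yserentant, Multilevel methods for elliptic problems on domains not resolved by the coarse grid, \emph{Contemp. Math.} 180 (1994), 49--60.

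\bibitem{KM} I.~Koutis and G.~L. Miller, A linear work, $O(n^{1/6})$ time, parallel algorithm for solving planar Laplacians, \emph{Proc. SODA}, 2007.

\bibitem{KW} J.~Kraus and M.~Wolfmayr, On the robustness and optimality of algebraic multilevel methods for reaction-diffusion type problems, \emph{Comput. Vis. Sci.} 16 (2013), 15--32.

\bibitem{KLPSS} R.~Kyng, Y.~T. Lee, R.~Peng, S.~Sachdeva and D.~A. Spielman, Sparsified Cholesky and multigrid solvers for connection Laplacians, \emph{Proc. STOC}, 2016.

\bibitem{MB} J.~Mandel and M.~Brezina, Balancing domain decomposition for problems with large jumps in coefficients, \emph{Math. Comp.} 65 (1996), 1387--1401.

\bibitem{MeB} J.~M. Melenk and I.~Babu\v{s}ka, The partition of unity finite element method: basic theory and applications, \emph{Comput. Methods Appl. Mech. Engrg.} 139 (1996), 289--314.

\bibitem{NN} A.~Napov and Y.~Notay, An algebraic multigrid method with guaranteed convergence rate, \emph{SIAM J. Sci. Comput.} 34 (2012), A1079--A1109.

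\bibitem{Ne} S.~V. Nepomnyaschikh, Mesh theorems on traces, normalizations of function traces and their inversion, \emph{Soviet J. Numer. Anal. Math. Modelling} 6 (1991), 223--242.

\bibitem{Os} P.~Oswald, On the robustness of the BPX-preconditioner with respect to jumps in the coefficients, \emph{Math. Comp.} 68 (1999), 633--650.

\bibitem{SVZ} R.~Scheichl, P.~S. Vassilevski and L.~T. Zikatanov, Multilevel methods for elliptic problems with highly varying coefficients on nonaligned coarse grids, \emph{SIAM J. Numer. Anal.} 50 (2012), 1675--1694.

\bibitem{ST} D.~A. Spielman and S.-H. Teng, Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems, \emph{SIAM J. Matrix Anal. Appl.} 35 (2014), 835--885.

\bibitem{XZ} J.~Xu and Y.~Zhu, Uniform convergent multigrid methods for elliptic problems with strongly discontinuous coefficients, \emph{Math. Models Methods Appl. Sci.} 18 (2008), 77--105.

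\bibitem{XZi} J.~Xu and L.~Zikatanov, The method of alternating projections and the method of subspace corrections in Hilbert space, \emph{J. Amer. Math. Soc.} 15 (2002), 573--597.

\end{thebibliography}

\end{document}
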